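\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
{\Large\bf Deciding arbitrary pole assignability and arbitrary matrix coefficient assignability by real static output feedback is $\AER$-complete}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
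\end{center}

\begin{abstract}
For state feedback, and for output feedback in certain structured systems, arbitrary pole assignability is recognized by a rank test. We prove that, unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time test for static output feedback in general. For every fixed block size, deciding whether a block matrix system with rational coefficients admits arbitrary matrix coefficient assignment over $\R$ is complete for the class $\AER$, already with two block outputs. Over $\CC$ the problem is $\Pi_2^p$-hard. Both statements also hold for classical arbitrary pole assignability with two scalar outputs. For one block output we give a rank criterion. For three scalar outputs we prove a universality theorem: up to a product with an affine space, the set of non-assignable real characteristic polynomials can be any semialgebraic set. The same construction shows that arbitrary pole assignability over $\QQ$ is undecidable.
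\end{abstract}

\section{Introduction}

Let $\K$ be a field of characteristic zero, the main cases being $\R$ and $\CC$. Write $M_{i,j}$ for the space of $i\times j$-matrices over $\K$, and $M_i:=M_{i,i}$. Fix a block size $s\ge1$ and consider the control system
\begin{equation}\label{sys}
\dot x=Fx+Gu,\quad y=Hx,\qquad F\in M_{ns},\quad G\in M_{ns,ms},\quad H\in M_{ks,ns}.
\end{equation}
It has $m$ block inputs and $k$ block outputs. A linear static output feedback (LSOF) $u=Qy$, $Q\in M_{ms,ks}$, produces the closed-loop matrix $F+GQH$. With a monic matrix polynomial $\Gamma(\lambda)=I\lambda^n+\Gamma_1\lambda^{n-1}+\ldots+\Gamma_n$, $\Gamma_i\in M_s$, one associates the block Frobenius matrix
\[
\Phi(\Gamma)=\begin{bmatrix}
0&I&\ldots&0\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\ldots&I\\
-\Gamma_n&-\Gamma_{n-1}&\ldots&-\Gamma_1
\end{bmatrix}.
\]
We use the terminology of Zaitsev and Kim \cite{ZK25}.

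\begin{definition}
The polynomial $\Gamma$ is {\it assignable} if $F+GQH$ is similar to $\Phi(\Gamma)$ for some $Q$. System \eqref{sys} admits {\it arbitrary matrix coefficient assignment} (AMCA) over $\K$ if every such $\Gamma$ is assignable. It admits {\it arbitrary scalar coefficient assignment} (ASCA) over $\K$ if every monic $\chi\in\K[\lambda]$ of degree $ns$ is the characteristic polynomial of $F+GQH$ for some $Q$.
\end{definition}

In both cases the targets and the gains are taken over $\K$. ASCA is the classical property of arbitrary pole assignability. For $s=1$, AMCA asks in addition that the closed-loop matrix be cyclic.

For state feedback both properties have rank criteria. ASCA is equivalent to controllability \cite{Wonham}. Zaitsev \cite{Z26} recently proved that AMCA is equivalent to $\rank[G,FG,\ldots,F^{n-1}G]=ns$.

For output feedback, finding a comparable criterion is a long-standing problem; see \cite{RW,ZK25}. Most results concern generic systems. For $s=1$, a generic system admits ASCA over $\CC$ if $mk\ge n$ \cite{BB}, and over $\R$ if $mk>n$ \cite{Wang}. For an individual system, Rosenthal and Sottile \cite{RS} gave necessary and sufficient conditions of a geometric nature over $\CC$. Rank criteria are known for systems of the following {\it special form}: in terms of $s\times s$-blocks and for some $p$,
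\begin{equation}\label{special}
F_{ij}=0\ \ (j>i+1),\qquad \det F_{i,i+1}\ne0,\qquad G_{ij}=0\ \ (i<p),\qquad H_{ij}=0\ \ (j>p).
\end{equation}

\begin{theorem}[\cite{Z10}; see {\cite[Theorem 2]{ZK25}}]\label{t-old}
Let $s=1$ and $\K\in\{\R,\CC\}$. A system of the form \eqref{special} admits ASCA iff $HG,HFG,\ldots,HF^{n-1}G$ are linearly independent.
\end{theorem}

Zaitsev and Kim \cite{ZK21,ZK25} developed block versions of this test. In \cite{ZK25} they obtain, for all $s$, a rank condition that is sufficient for AMCA and for ASCA in the class \eqref{special}. They note that it is not necessary for ASCA, and they raise the question of necessary conditions. This leads to the question studied here: {\it can AMCA or ASCA by LSOF be characterized by a rank condition, or by any other efficiently verifiable condition?}

We determine the complexity of both properties over $\R$. For $k=1$, AMCA has a rank criterion (Theorem~\ref{t-one}). For $k=2$ and every fixed $s$, recognizing AMCA is exactly as hard as deciding sentences $\forall\y\,\exists\x\,\varphi(\x,\y)$ about real numbers (Theorem~\ref{t-two}). The same is true of ASCA with two scalar outputs, even within the class \eqref{special} with $2\times2$-blocks (Corollary~\ref{c-frob}). Thus, unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{t-old} has no efficiently verifiable analogue for $s=2$. For three scalar outputs we obtain universality and undecidability statements that need no complexity assumption (Theorem~\ref{t-three} and Corollary~\ref{c-three}).

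\begin{remark}
The closest hardness results concern the existence of one gain. Fu \cite{Fu} proved that placing a prescribed set of poles is NP-hard. Stabilization by LSOF was shown to be NP-hard in \cite{Lof,ACNT,BS}. Liu \cite{Liu} proved that it is $\exists\R$-complete with two inputs, by encoding equations in a $2\times2$ polynomial determinant. These results do not settle the complexity of arbitrary assignability. For example, with a single input, stabilization is NP-hard \cite{Liu}, whereas ASCA is a question of linear algebra.

The additional difficulty is the following. Once equations are encoded in the characteristic polynomial, changing the target perturbs all of them. On a positive instance, a reduction must guarantee solvability for {\it every} target, and for AMCA it must also produce every admissible Jordan structure.
\end{remark}

\begin{remark}
Several ideas in the proofs come from earlier work. Reading pole conditions as incidences of subspaces goes back to \cite{BB}. Encoding arithmetic by incidences is the method of von Staudt and Mn\"ev \cite{Mnev}. The rescaling in Step 5 of Section~\ref{s-proof} adapts the linearization at a degenerate gain of Wang \cite{Wang}; see also \cite{LK}. B\"urgisser and Cucker \cite{BC} proved $\AER$-completeness of surjectivity for general functions given by algebraic circuits. Here the maps are restricted to those arising from output feedback.
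\end{remark}

\section{Notation and auxiliary statements}

The class $\AER$ consists of the decision problems that reduce in polynomial time to the truth of sentences $\forall\y\in\R^\nu\,\exists\x\in\R^\mu\,\varphi(\x,\y)$, where $\varphi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. Omitting the universal quantifiers gives the class $\exists\R$. The analogous class with Boolean variables is $\Pi_2^p$ \cite{Stock}. One has $\mathrm{NP}\cup\mathrm{coNP}\subseteq\Pi_2^p\subseteq\AER$. Reductions are many-one, and matrices are given by rational entries in binary. A {\it circuit} is a sequence of additions and multiplications starting from variables and constants. We need the following result.

\begin{theorem}[Schaefer and \v Stefankovi\v c {\cite[Theorem 1.1]{SS}}]\label{t-SS}
Deciding $\forall\y\,\exists\x\,\varphi$ remains $\AER$-complete when $\varphi$ is built from strict inequalities $g_i(\x,\y)>0$ using only $\wedge$ and $\vee$.
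\end{theorem}

The symbol $\col$ stacks matrices vertically, and $\sim$ denotes unimodular equivalence of polynomial matrices. For matrices of formal Laurent series in $\lambda^{-1}$, the symbol $O(\lambda^i)$ denotes terms of degree at most $i$, and $[\,\cdot\,]_+$ is the polynomial part.

Let $A(\lambda)=I\lambda^d+\sum_{i=1}^dA_i\lambda^{d-i}$ and $B(\lambda)=\sum_{i=1}^dB_i\lambda^{d-i}$, where $A_i\in M_{ks}$ and $B_i\in M_{ks,ms}$. They define a system \eqref{sys} with $n=kd$:
\begin{equation}\label{obs}
F=\begin{bmatrix}
-A_1&I&\ldots&0\\
\vdots&\vdots&\ddots&\vdots\\
-A_{d-1}&0&\ldots&I\\
-A_d&0&\ldots&0
\end{bmatrix},\qquad
G=-\begin{bmatrix}B_1\\ \vdots\\ B_d\end{bmatrix},\qquad
H=[I,0,\ldots,0],\qquad I\in M_{ks}.
\end{equation}

\begin{lemma}\label{l-comp}
For system \eqref{obs}, the characteristic polynomial of $F+GQH$ is $\det(A+BQ)$. The matrix $F+GQH$ is similar to $\Phi(\Gamma)$ iff $A+BQ\sim\diag(I_{(k-1)s},\Gamma)$.
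\end{lemma}

\begin{proof}
The matrices $F+GQH$ and $\Phi(\Gamma)$ are companion matrices of $A+BQ$ and $\Gamma$. A monic matrix polynomial and its companion matrix have the same nonconstant invariant polynomials \cite[Ch.~14]{LT}.
\end{proof}

Let $V\in M_{ls,ks}$ be an unknown matrix, regarded as a list of $l$ unknown block rows in $M_{s,ks}$. An {\it affine row} is an expression $C_0+C_1V$ with constant $C_0\in M_{s,ks}$ and $C_1\in M_{s,ls}$. A {\it node matrix} is a $ks\times ks$-matrix formed by $k$ affine rows. We work with lists of $r\ge1$ node matrices, attached to the {\it nodes} $\lambda=1,\ldots,r$, and put
\[
q(\lambda)=(\lambda-1)\cdots(\lambda-r),\qquad d=6r.
\]

\begin{lemma}\label{l-nodes}
For any node matrices $W_1(V),\ldots,W_r(V)$ there is a system \eqref{obs} with the following property. A monic $ks\times ks$ polynomial $\Psi$ of degree $d$ equals $A+BQ$ for some $Q$ iff there is $V$ with $\Psi(j)=W_j(V)$, $j=\overline{1,r}$. For rational node matrices, the system is rational and computable in polynomial time.
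\end{lemma}

\begin{proof}
Let $\ell_1,\ldots,\ell_r$ be the Lagrange basis polynomials of the nodes. Write $Q=\col(V,Q_0,\ldots,Q_{d-r-1})$ with $Q_i\in M_{ks}$, and define $A$ and $B$ by
\begin{equation}\label{AB}
A(\lambda)+B(\lambda)Q=\sum_{j=1}^r\ell_j(\lambda)W_j(V)+q(\lambda)\Big(I\lambda^{d-r}+\sum_{i=0}^{d-r-1}Q_i\lambda^i\Big).
\end{equation}
The assertion follows by dividing $\Psi$ by $q$.
\end{proof}

The next lemma is the main tool. It allows one to prescribe the Smith form of a monic matrix polynomial together with its values at the nodes.

\begin{lemma}\label{l-main}
Let $k\ge2$, and let $\Gamma$ be a monic $s\times s$ polynomial of degree $kd$. There is a monic $\alpha\in\K[\lambda]$ of degree $d$, divisible by $q$, with the following property. Suppose that polynomial matrices $R$ and $N$, of sizes $(k-1)s\times ks$ and $ks\times s$, have full rank at every point of the algebraic closure $\overline\K$, and that
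\begin{equation}\label{RN}
RN=0,\qquad R=[\alpha I,\,0]+O(\lambda^{2r}),\qquad N=\col(0,\,\alpha^{k-1}I)+O(\lambda^{(k-2)d+2r}).
\end{equation}
Suppose that $Z_j\in M_{s,ks}$ satisfy $Z_jN(j)=\Gamma(j)$, $j=\overline{1,r}$. Then there is a monic $\Psi$ of degree $d$ such that $\Psi\sim\diag(I,\Gamma)$ and $\Psi(j)=\col(R(j),Z_j)$, $j=\overline{1,r}$.
\end{lemma}

\begin{proof}
{\it Choice of $\alpha$.} Put $\gamma=\lambda^{-kd}\Gamma=I+O(\lambda^{-1})$. On the space of $s\times(k-1)s$ polynomial matrices $P$ of degree less than $r$, consider the linear operator
\[
L_\tau P=\big([(q+\tau)\gamma P]_+\bmod q\big)=L_0P+\tau[\gamma P]_+ .
\]
The operator $P\mapsto[\gamma P]_+$ preserves leading terms, so it is invertible. Hence we can fix $\tau\in\K$ for which $L_\tau$ is invertible. Using the binomial series, define
\[
\beta=\lambda^d(1+\tau/q)^{-1/k},\qquad \alpha=q\,[\beta/q]_+ .
\]
Then $\alpha$ is monic of degree $d$, and $\alpha=\beta+O(\lambda^{r-1})$. Therefore
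\begin{equation}\label{ratio}
\alpha^{-k}\Gamma=(1+\tau/q)\gamma+O(\lambda^{r-1-d}).
\end{equation}

{\it The Smith form.} By the rank assumption, there are polynomial matrices $R^+$ and $N^+$ with $RR^+=I$ and $N^+N=I$. The product $\col(R,N^+)\,[R^+,N]$ is block triangular with identity diagonal, so $[R^+,N]$ is unimodular. For every polynomial $Z$ with $ZN=\Gamma$, it follows that
\begin{equation}\label{smith}
\begin{bmatrix}R\\Z\end{bmatrix}\sim\begin{bmatrix}R\\Z\end{bmatrix}[R^+,N]=\begin{bmatrix}I&0\\ZR^+&\Gamma\end{bmatrix}\sim\diag(I,\Gamma).
\end{equation}
One such matrix is $Z=\Gamma N^+$. Split off the last $s$ columns or rows: $R=[R',R'']$, $Z=[Z',Z'']$, $N=\col(N',N'')$. The matrix $R'$ is monic of degree $d$. Subtracting a left multiple of $R$ from $Z$, we may thus assume that $\deg Z'<d$. By \eqref{RN}, we have $(N'')^{-1}=\alpha^{1-k}(I+O(\lambda^{2r-d}))$, and hence
\begin{equation}\label{Z2}
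Z''=(\Gamma-Z'N')(N'')^{-1}=\alpha^{1-k}\Gamma+O(\lambda^{2r}).
\end{equation}
In particular, $Z''$ is monic of degree $d$.

{\it The values at the nodes.} We have $(Z_j-Z(j))N(j)=0$, and the rows of $R(j)$ span the left kernel of $N(j)$. So $Z_j-Z(j)=U_jR(j)$ for some constant matrices $U_j$. Since $L_\tau$ is invertible, there is $P$ of degree less than $r$ such that $U:=[(q+\tau)\gamma P]_+$ satisfies $U(j)=U_j$ for all $j$. Put $T=qP$ and
\[
\Psi=\begin{bmatrix}I&0\\U&I\end{bmatrix}\begin{bmatrix}R'&R''\\Z'&Z''\end{bmatrix}\begin{bmatrix}I&0\\-T&I\end{bmatrix}
=\begin{bmatrix}R'-R''T&R''\\ Z'+(UR'-Z''T)-UR''T&Z''+UR''\end{bmatrix}.
\]
By \eqref{smith}, $\Psi\sim\diag(I,\Gamma)$. Since $T(j)=0$, we have $\Psi(j)=\col(R(j),Z_j)$.

It remains to check the degrees. The matrices $U$ and $T$ have degree less than $2r$, and $\deg R''\le2r$. So the diagonal blocks of $\Psi$ are monic of degree $d$, and $\deg(UR''T)<6r=d$. By \eqref{ratio}, $\alpha^{-k}\Gamma T=U+O(\lambda^{-1})$. Together with \eqref{RN} and \eqref{Z2}, this gives
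\[
UR'-Z''T=\alpha\,(U-\alpha^{-k}\Gamma T)+O(\lambda^{4r})=O(\lambda^{d-1}).
\]
Thus $\Psi$ is monic of degree $d$.
\end{proof}

Call a block row $w=[a,b]\in M_{s,2s}$ {\it simple} if $a$ or $b$ is a nonzero scalar matrix, and put $w^\perp=\col(-b,a)$. For a simple row, $ww^\perp=0$ and $\rank w^\perp=s$.

\begin{lemma}\label{l-two}
Let $\Gamma$ be a monic $s\times s$ polynomial of degree $2d$. Let $w_j,Z_j\in M_{s,2s}$, where $w_j$ is simple and $Z_jw_j^\perp=\Gamma(j)$, $j=\overline{1,r}$. Then there is a monic $\Psi\sim\diag(I_s,\Gamma)$ of degree $d$ with $\Psi(j)=\col(w_j,Z_j)$ for all $j$.
\end{lemma}

\begin{proof}
Write $w_j=[a_j,b_j]$. If $a_j=tI$ with $t\neq0$, put $\theta_j=t$ and $c_j=0$. Otherwise $b_j=tI$ with $t\ne0$; put $\theta_j=0$ and $c_j=a_j/t$. In both cases $a_j=\theta_jI+b_jc_j=\theta_jI+c_jb_j$. Let $\theta,b,c$ be the interpolation polynomials of degree less than $r$ for these data. Take $\alpha$ from Lemma~\ref{l-main} with $k=2$.

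If a node is a root of $\alpha+\theta$, then $b$ is invertible there. Replacing $b$ by $b+\varepsilon qI$ with a suitable $\varepsilon\in\K$, we make $b$ invertible at the finitely many other roots of $\alpha+\theta$ in $\overline\K$ as well. Put
\[
R=\big[(\alpha+\theta)I+bc,\ b\big],\qquad N=\col\big(-b,\ (\alpha+\theta)I+cb\big).
\]
Then \eqref{RN} holds, $R(j)=w_j$, and $N(j)=w_j^\perp$. Both matrices have full rank wherever $b$ is invertible. They also have full rank wherever $\alpha+\theta\ne0$, because $R\,\col(I,-c)=[c,I]N=(\alpha+\theta)I$. So Lemma~\ref{l-main} applies.
\end{proof}

\begin{lemma}\label{l-three}
Let $\chi\in\K[\lambda]$ be monic of degree $3d$. Suppose that $W_j\in M_3$ has linearly independent first two rows and $\det W_j=\chi(j)$, $j=\overline{1,r}$. Then there is a monic $\Psi\sim\diag(1,1,\chi)$ of degree $d$ with $\Psi(j)=W_j$ for all $j$.
\end{lemma}

\begin{proof}
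Take $\alpha$ from Lemma~\ref{l-main} with $k=3$, $s=1$, $\Gamma=\chi$. Let the $2\times3$ polynomial $L$, $\deg L<r$, interpolate the first two rows of the $W_j$. Put $R=[\alpha I,0]+L+qC$ with a constant matrix $C$. At the nodes, $R$ has rank $2$. For any other $\lambda\in\overline\K$, the matrices $C$ over $\overline\K$ with $\rank R(\lambda)\le1$ form a variety of dimension $4$. The union of these varieties over $\lambda$ is a constructible set of dimension at most $5$. As $\K$ is infinite, some $C\in M_{2,3}$ lies outside it.

Let $N$ be the cross product of the two rows of $R$, written as a column. It vanishes nowhere, $RN=0$, and $N=\col(0,0,\alpha^2)+O(\lambda^{d+r})$. The third row $Z_j$ of $W_j$ satisfies $Z_jN(j)=\det W_j=\chi(j)$. Apply Lemma~\ref{l-main}.
\end{proof}

\section{Complexity of AMCA by LSOF for systems with two block outputs}

\begin{theorem}\label{t-two}
Fix $s\ge1$. For systems \eqref{sys} with rational coefficients and $k=2$:
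\begin{enumerate}
\item[(a)] deciding AMCA over $\R$ is $\AER$-complete;
\item[(b)] deciding AMCA over $\CC$ is $\Pi_2^p$-hard;
\item[(c)] if $s=1$, both statements also hold for ASCA.
\end{enumerate}
These statements remain true for controllable and observable systems in which all $s\times s$-blocks of $G$ and $H$ are scalar matrices.
\end{theorem}

Every square matrix is similar to its transpose, so the theorem also holds with $m=2$ in place of $k=2$. It has the following immediate consequence.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, none of the properties in Theorem~\ref{t-two} is equivalent to a rank condition on rational matrices computable in polynomial time from $F,G,H$. Unless $\AER=\exists\R$, the properties over $\R$ are not even equivalent to the real solvability of a system of polynomial equations and inequalities computable in polynomial time.
\end{corollary}

The second statement covers criteria in the form of linear or bilinear matrix inequalities, and of coupled matrix equations.

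\section{Proof of Theorem \ref{t-two}}\label{s-proof}

AMCA is expressed by the sentence
\[
\forall\,\Gamma_1,\ldots,\Gamma_n\ \ \exists\,Q,S,S':\qquad SS'=I,\quad S(F+GQH)=\Phi(\Gamma)S.
\]
ASCA is also a $\forall\exists$-sentence of polynomial size: introduce the powers of $F+GQH$ as existential variables and use Newton's identities. This works over every field of characteristic zero. In particular, both problems over $\R$ belong to $\AER$.

Now let $\K\in\{\R,\CC\}$. Let $f=(f_1,\ldots,f_\kappa)$ be polynomials in $\x\in\K^\mu$ and $\y\in\K^\nu$, given by a circuit with integer constants. Call $f$ {\it regular} over $\K$ if $\partial f/\partial\x$ has rank $\kappa$ at every zero of $f$ in $\K^{\mu+\nu}$. Consider the sentence
\begin{equation}\label{sent}
\forall\y\in\K^\nu\ \ \exists\x\in\K^\mu:\quad f(\x,\y)=0.
\end{equation}

\begin{lemma}\label{l-reg}
Deciding \eqref{sent} for regular $f$ is $\AER$-hard if $\K=\R$, and $\Pi_2^p$-hard if $\K=\CC$.
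\end{lemma}

\begin{proof}
Let $\K=\R$ and take $\varphi$ as in Theorem~\ref{t-SS}. Replace the atom $g_i>0$ by a variable $\delta_i$, each $\wedge$ by a product, and each $\vee$ by a sum. Denote the result by $\widehat\varphi(\delta)$. Since $\varphi$ is monotone in its atoms, $\varphi(\x,\y)$ holds iff the equations
\[
\delta_i^2-\delta_i=0,\qquad \big(1-\delta_i+\delta_ig_i(\x,\y)\big)\rho_i^2-1=0,\qquad \widehat\varphi(\delta)\rho_0-1=0
\]
have a real solution $(\delta,\rho)$. Add $\delta$ and $\rho$ to the existential variables. At a solution, the Jacobian matrix with respect to $(\delta,\rho)$ is triangular with nonzero diagonal. So the system is regular.

Let $\K=\CC$, and consider a Boolean sentence $\forall\y\,\exists\x\,\varphi$. Let $\widehat\varphi(\x,\y)$ be a polynomial, given by a circuit, that equals the truth value of $\varphi$ on $0$--$1$ vectors. Take the equations
\[
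\x_i^2-\x_i=0,\qquad \widehat\varphi(\x,\y)\rho_0+\sum_j(\y_j^2-\y_j)\rho_j-1=0.
\]
They are solvable in $(\x,\rho)$ for all complex $\y$ iff the sentence is true. At a solution, $2\x_i-1\neq0$ for all $i$, and some component of $\rho$ has a nonzero coefficient in the last equation. So the system is regular.
\end{proof}

Given a regular $f$, we construct in polynomial time a rational system that admits AMCA iff \eqref{sent} holds. The construction is the same for $\R$ and $\CC$.

\medskip
{\bf Step 1. Matrix equations.} Introduce $s\times s$ matrix variables $X_1,\ldots,X_\mu$, $Y_1,\ldots,Y_\nu$, $T_1,\ldots,T_\kappa$, and set
\[
\x_i=(X_i)_{11},\qquad \y_j=\det Y_j.
\]
Let $E_{ij}$ be the matrix units and $E=E_{11}$. Since $E_{1i}XE_{j1}=(X)_{ij}E$, any scalar circuit in the entries of the variables can be carried out on multiples of $E$. Hence the matrices
\begin{equation}\label{out}
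f_i(\x,\y)E+T_i-ET_iE,\qquad i=\overline{1,\kappa},
\end{equation}
are computed by a circuit of polynomial size that adds and multiplies matrices and uses constant integer matrices.

Give the result of every gate a new variable. Write down the equations of the gates, and equate the variables representing \eqref{out} to zero. Every equation has the form
\begin{equation}\label{gate}
\mathcal B\,\mathcal C-\mathcal A=0,
\end{equation}
where $\mathcal A$ is a variable and $\mathcal B,\mathcal C$ are sums of variables and constants. For an addition gate take $\mathcal C=I$, and for an output equation take $\mathcal B=\mathcal C=0$. For fixed $Y_1,\ldots,Y_\nu$, these equations have two properties.
\begin{enumerate}
\item[(i)] They are solvable iff $f(\x,\y)=0$ for some $\x$.
\item[(ii)] At any solution, the derivative of their left-hand sides with respect to the remaining variables is surjective.
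\end{enumerate}
Indeed, the gate equations are triangular in the gate variables, and eliminating them leaves \eqref{out}. The $(1,1)$-entries in \eqref{out} form the regular system $f$. The other entries are independent variables.

\medskip
{\bf Step 2. Incidences.} Put $e_1=[I,0]$ and $e_2=[0,I]$. For every matrix variable $X$, including the $Y_j$, introduce unknown block rows $h_X,v_X\in M_{s,2s}$. Extend this notation additively to sums, with $h_C=Ce_1$ and $v_C=Ce_2$ for a constant $C$. Form the following pairs of affine rows:
\begin{gather}
(e_1,\,h_X),\quad (e_2,\,v_X),\quad (e_1+e_2,\ h_X+v_X)\qquad\text{for every variable }X,\label{p1}\\
(h_{\mathcal C}+e_2,\ h_{\mathcal A}+v_{\mathcal B})\qquad\text{for every equation \eqref{gate}}.\label{p2}
\end{gather}
Enumerate them as $(\xi_i,\eta_i)$, and consider the conditions
\begin{equation}\label{inc}
\rank\col(\xi_i,\eta_i)\le s\quad\text{for all }i.
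\end{equation}
For the pairs \eqref{p1}, they say that $h_X=[X,0]$ and $v_X=[0,X]$ for some value of $X$. A pair \eqref{p2} then becomes $([\mathcal C,I],[\mathcal A,\mathcal B])$, and its condition is $\mathcal A=\mathcal B\mathcal C$. So the solutions of \eqref{inc} correspond exactly to those of \eqref{gate}.

\medskip
{\bf Step 3. The system.} For each pair introduce two more unknown block rows $w_i,z_i$. Take the node matrices
\begin{equation}\label{nodes}
\begin{bmatrix}w_i\\ \xi_i\end{bmatrix},\quad
\begin{bmatrix}w_i\\ \eta_i\end{bmatrix},\quad
\begin{bmatrix}w_i\\ z_i\end{bmatrix}\quad\text{for all }i,\qquad
\begin{bmatrix}e_1\\ v_{Y_j}\end{bmatrix}\quad\text{for }j=\overline{1,\nu},
\end{equation}
and construct the system of Lemma~\ref{l-nodes} with $k=2$.

The unknown rows enter \eqref{nodes} with scalar coefficients, so the blocks of $G$ are scalar matrices. By \eqref{obs}, the same holds for $H$, and the system is observable. Each matrix \eqref{nodes} is invertible for some $V$. At any $\lambda$ that is not a node, \eqref{AB} is invertible for a suitable scalar matrix $Q_0$. So no eigenvalue is common to all closed loops, and the system is controllable.

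\medskip
{\bf Step 4. AMCA implies \eqref{sent}.} Let $\y\in\K^\nu$. Choose a monic $\Gamma$ of degree $2d$ whose values at the four kinds of nodes in \eqref{nodes} are, respectively,
\[
0,\qquad 0,\qquad I,\qquad \diag(\y_j,1,\ldots,1).
\]
If $\Gamma$ is assignable, then Lemmas~\ref{l-comp} and \ref{l-nodes} give $V$ such that, at every node $\lambda$,
\[
\rank W_\lambda(V)=s+\rank\Gamma(\lambda),\qquad \det W_\lambda(V)=\det\Gamma(\lambda).
\]
The nodes of the third kind force $\rank w_i=s$. Those of the first two kinds then put the rows of $\xi_i$ and $\eta_i$ in the row space of $w_i$. So \eqref{inc} holds, and we obtain a solution of \eqref{gate}. The nodes of the fourth kind give $\det Y_j=\y_j$. By (i), $f(\x,\y)=0$ for some $\x$.

If $s=1$, the equalities for the determinants alone give these conclusions. In that case ASCA already implies \eqref{sent}.

\medskip
{\bf Step 5. \eqref{sent} implies AMCA.} Let $\Gamma$ be an arbitrary monic polynomial of degree $2d$. Denote its values at the four kinds of nodes by $D_i$, $D_i'$, $D_i''$, and $Y_j^0$. By \eqref{sent} and (i), the equations \eqref{gate} have a solution with $Y_j=Y_j^0$. Take the corresponding solution of \eqref{inc} as a base point. We keep the second block of each $v_{Y_j}$ equal to $Y_j^0$, and let all other blocks of the rows $h_X,v_X$ vary.

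Introduce variables $g_i\in M_s$. Put $\omega_i=[I,g_i]$ for the pairs $(e_1,h_X)$, and $\omega_i=[g_i,I]$ for all other pairs. At the base point, choose $g_i$ so that $\omega_i=\xi_i$. The polynomial map
\[
\mathcal E(h,v,g)=\big(\xi_i\,\omega_i^\perp,\ \eta_i\,\omega_i^\perp\big)_i
\]
vanishes at the base point. We claim that its derivative there is surjective.

To check this, we may successively eliminate any group of components whose derivative in a group of variables is invertible, by restricting the map to the zero set of these components. Denote the two blocks of a row by one and two primes. The component $\xi_i\omega_i^\perp$ equals $-g_i$ for the pairs $(e_1,h_X)$. For the other pairs it equals $\xi_i''g_i-\xi_i'$, where $\xi_i''=I$ at the base point. So these components eliminate all the $g_i$. The components $\eta_i\omega_i^\perp$ of the pairs \eqref{p1} then become
\[
h_X'',\qquad -v_X',\qquad h_X''+v_X''-h_X'-v_X'.
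\]
They eliminate $h_X'',v_X',h_X'$, leaving $h_X=[X,0]$ and $v_X=[0,X]$ with $X=v_X''$. The remaining components become $\mathcal B\mathcal C-\mathcal A$. The claim now follows from (ii).

By the implicit function theorem, the image of $\mathcal E$ contains a neighborhood of zero. Hence, for a sufficiently large $t>0$, there is a point at which
\[
\xi_i\,\omega_i^\perp=D_i/t,\qquad \eta_i\,\omega_i^\perp=D_i'/t\qquad\text{for all }i.
\]
Put $w_i=t\omega_i$. These rows are simple, and $\xi_iw_i^\perp=D_i$, $\eta_iw_i^\perp=D_i'$. Since $\rank w_i^\perp=s$, we can choose $z_i$ with $z_iw_i^\perp=D_i''$. Finally, $e_1$ is simple and $v_{Y_j}e_1^\perp=Y_j^0$.

Thus all the matrices \eqref{nodes} satisfy the hypotheses of Lemma~\ref{l-two}. So they are the values of a monic $\Psi\sim\diag(I,\Gamma)$ of degree $d$. By Lemma~\ref{l-nodes}, $\Psi=A+BQ$ for some $Q$. By Lemma~\ref{l-comp}, $\Gamma$ is assignable.

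For $s=1$, AMCA implies ASCA, so both are equivalent to \eqref{sent} for the constructed system. Lemma~\ref{l-reg} completes the proof of Theorem~\ref{t-two}. \hfill$\square$

\section{Universality of ASCA by LSOF for systems with three outputs}

With a third output, neither regularity nor the implicit function theorem is needed, and the non-assignable polynomials can be described exactly. In this section $s=1$, and $\K$ is any field of characteristic zero.

\begin{theorem}\label{t-three}
Let $f=(f_1,\ldots,f_\kappa)$ be polynomials over $\K$ in $\x\in\K^\mu$ and $\y\in\K^\nu$, and let
\[
\mathcal D=\{\y\in\K^\nu:\ f(\x,\y)=0\text{ has no solution }\x\in\K^\mu\}.
\]
There are a system \eqref{obs} with $s=1$, $k=3$, and a surjective affine map $\Lambda$ from the monic polynomials of degree $n$ onto a space $\K^\nu\times\K^{\nu'}$, such that the following are equivalent for every monic $\chi$ of degree $n$:
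\begin{enumerate}
\item[(a)] $\chi$ is assignable;
\item[(b)] $\chi$ is the characteristic polynomial of $F+GQH$ for some $Q$;
\item[(c)] $\Lambda(\chi)\notin\mathcal D\times\{0\}$.
\end{enumerate}
If $f$ is given by a circuit with integer constants, then the system is rational, does not depend on $\K$, and is computable in polynomial time.
\end{theorem}

\begin{proof}
{\bf Step 1. A polynomial map that misses exactly $\mathcal D\times\{0\}$.} With new variables $t\in\K$ and $a,b\in\K^\kappa$, put
\[
P(\x,\y,t,a,b)=\big(\y,\ \ f(\x,\y)+ta,\ \ t+b^T(f(\x,\y)+ta)\big).
\]
A value $(\y,c,c_0)$ with $c\ne0$ is attained with any $\x$, $t=1$, $a=c-f$, and a suitable $b$. A value $(\y,0,c_0)$ with $c_0\neq0$ is attained with $t=c_0$ and $a=-f/c_0$. The value $(\y,0,0)$ is attained exactly when $t=0$ and $f(\x,\y)=0$. So the complement of the image of $P$ is $\mathcal D\times\{0\}$.

{\bf Step 2. Passing to sums of determinants.} Let $e_1,e_2,e_3$ be the unit rows in $\K^3$. Write $|a,b,c|=(a\times b)\cdot c$ for the determinant with rows $a,b,c$; the dot product is bilinear. Take a circuit for $P$ in which every non-input variable is defined as $X=\mathcal B\mathcal C$, where $\mathcal B$ and $\mathcal C$ are sums of constants and earlier variables. Let $X^{(i)}$ be the variable that holds the $i$th component of $P$.

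For each variable $X$ introduce unknown rows $h_X,v_X\in\K^3$. As before, extend this notation additively, with $h_C=Ce_1$ and $v_C=Ce_2$ for constants. Let $\Omega'$ be the map with the components
\[
(h_X)_2,\quad (h_X)_3,\quad (v_X)_1,\quad (v_X)_3,\quad (h_X)_1-(v_X)_2,\quad (h_X)_1-|h_{\mathcal C},v_{\mathcal B},e_3|,
\]
where the last one is included only for non-input $X$. Solving for the rows in the order of the circuit shows that $\Omega'$ is surjective. Moreover, $\Omega'=0$ iff $h_X=Xe_1$ and $v_X=Xe_2$ for values $X$ that form a computation of the circuit. This is also equivalent to the vanishing of all the vectors
\[
e_1\times h_X,\qquad e_2\times v_X,\qquad h_X\times e_2-e_1\times v_X,\qquad h_X\times e_2-h_{\mathcal C}\times v_{\mathcal B},
\]
the last again only for non-input $X$. Enumerate these vectors as $\beta_1,\beta_2,\ldots$. With new unknown rows $z_{ij}$, put
\[
\Omega''_i=(h_{X^{(i)}})_1+\sum_j\beta_j\cdot z_{ij}.
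\]
If $\Omega'\neq0$, then some $\beta_j\ne0$, and the rows $z_{ij}$ make $\Omega''$ arbitrary. If $\Omega'=0$, then $\Omega''$ ranges exactly over the image of $P$. Hence the complement of the image of $\Omega=(\Omega'',\Omega')$ is again $\mathcal D\times\{0\}$, now in a larger space $\K^\nu\times\K^{\nu'}$.

A coordinate of a row is a determinant with two constant rows, and signs can be absorbed into rows. So every component $\Omega_i$ of $\Omega$ is a sum of determinants $|a,b,c|$ of affine rows.

{\bf Step 3. Passing to single determinants.} Call a pair $(a,b)$ {\it good} if the vectors
\begin{equation}\label{good}
a\times b,\qquad (e_1-a)\times b,\qquad e_1\times(e_2-b)
\end{equation}
are linearly independent. The pair $(e_2,e_3)$ is good, so good pairs form a nonempty Zariski open set. For each term of each $\Omega_i$ introduce new unknown rows $w,w'$, and expand the term as
\[
|a,b,c|=|a+w,\,b+w',\,c|+|{-w},\,b+w',\,c|+|a+w,\,{-w'},\,c|+|{-w},\,{-w'},\,c|.
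\]
Since $\K$ is infinite, for any $a,b$ one can choose $w,w'$ so that the first two rows form a good pair in all four terms. We have therefore written $\Omega_i=\sum_t|a_t,b_t,c_t|$ in such a way that every value of $\Omega$ is attained at a point where all pairs $(a_t,b_t)$ are good.

For each of these terms introduce a new unknown row $\zeta_t$. Associate with $\Omega_i$ the node matrices
\begin{equation}\label{nodes3}
\begin{bmatrix}a_t\\b_t\\c_t+\zeta_t\end{bmatrix},\quad
\begin{bmatrix}e_1-a_t\\b_t\\ \zeta_t\end{bmatrix},\quad
\begin{bmatrix}e_1\\e_2-b_t\\ \zeta_t\end{bmatrix}\quad\text{for each of its terms},\qquad\text{and}\qquad
\begin{bmatrix}e_1\\e_2\\-\sum_t\zeta_t\end{bmatrix}.
\end{equation}
By multilinearity, their determinants add up to $\Omega_i$. Number all node matrices, for all $i$, as $W_1,\ldots,W_r$, and let $J_i$ be the set of indices associated with $\Omega_i$. Take the system of Lemma~\ref{l-nodes} and define
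\[
\Lambda_i(\chi)=\sum_{j\in J_i}\chi(j).
\]
The sets $J_i$ are nonempty and disjoint, and $n=3d\ge r$. So $\Lambda$ is surjective.

{\bf Step 4. The equivalences.} Clearly (a) implies (b). If (b) holds, then by Lemmas~\ref{l-comp} and \ref{l-nodes} there is $V$ with $\chi(j)=\det W_j(V)$ for all $j$. Thus $\Lambda(\chi)$ is a value of $\Omega$, which gives (c).

Assume (c). Choose a point with $\Omega=\Lambda(\chi)$ at which all pairs $(a_t,b_t)$ are good. The first three determinants in \eqref{nodes3} are affine functions of $\zeta_t$, with the linearly independent gradients \eqref{good}. Choose $\zeta_t$ so that each of them equals the value of $\chi$ at its node. The last determinant in each group then has the correct value as well, because the sum over the group is $\Lambda_i(\chi)$. The first two rows of every node matrix are independent, since the vectors \eqref{good} are nonzero. Lemmas~\ref{l-three}, \ref{l-nodes} and \ref{l-comp} give (a).

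All the constructions take polynomial time and use only rational numbers and the constants of $f$.
\end{proof}

\begin{corollary}\label{c-three}
For systems with three scalar outputs the following hold.
\begin{enumerate}
\item[(a)] Let $\mathcal D$ be a semialgebraic set if $\K=\R$, or a constructible set if $\K=\CC$. There is a system whose unattainable characteristic polynomials form, in suitable affine coordinates, the set $\mathcal D\times\{0\}\times\K^{n'}$ for some $n'$.
\item[(b)] For every field $\K$ of characteristic zero, deciding ASCA over $\K$ for rational systems is polynomial-time equivalent to deciding which $\forall\exists$-sentences of the language of rings hold in $\K$.
\item[(c)] No algorithm decides ASCA over $\QQ$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The complement of $\mathcal D$ is a projection of an algebraic set. Apply Theorem~\ref{t-three}.

(b) One direction was noted at the beginning of Section~\ref{s-proof}. Conversely, take a sentence $\forall\y\,\exists\x\,\varphi$. Move the negations to the atoms, and replace each $g\neq0$ by $g\rho-1=0$ with a new existential variable $\rho$. Now $\varphi$ is a monotone combination of equations $g_i=0$. In the notation of the first part of the proof of Lemma~\ref{l-reg}, it holds iff the equations
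\[
\delta_i^2=\delta_i,\qquad \delta_ig_i=0,\qquad \widehat\varphi(\delta)\rho_0=1
\]
are solvable. So the sentence takes the form \eqref{sent}, which says that $\mathcal D=\varnothing$. By Theorem~\ref{t-three}, this is equivalent to ASCA for the constructed system.

(c) Koenigsmann \cite{Koe} proved that the $\forall\exists$-theory of the field $\QQ$ is undecidable. Apply (b).
\end{proof}

\section{Special cases}

\subsection{Systems with one block output}

The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, the value $k=2$ in Theorem~\ref{t-two} cannot be lowered. The special form \eqref{special} is not assumed.

\begin{theorem}\label{t-one}
Let $k=1$ and $\mathcal O=\col(H,HF,\ldots,HF^{n-1})$. System \eqref{sys} admits AMCA iff $\rank\mathcal O=\rank G=ns$.
\end{theorem}

\begin{proof}
The necessity of $\rank\mathcal O=ns$ is proved as in \cite{Z26}. Suppose that AMCA holds and $\mathcal Ox=0$. Assigning $\Gamma=\lambda^nI$ gives $F^nx=(F+GQH)^nx=0$. Assigning $\Gamma=(\lambda^n-1)I$ gives $F^nx=x$. So $x=0$.

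We may therefore assume that $\mathcal O$ is invertible. Then $HF^n+A_1HF^{n-1}+\ldots+A_nH=0$ for some $A_i\in M_s$. In the block coordinates $(HF^i+A_1HF^{i-1}+\ldots+A_iH)x$, $i=\overline{0,n-1}$, the system has the form \eqref{obs} with $d=n$.

If $\rank G=ns$, then $A+BQ$ ranges over all monic polynomials of degree $n$, and AMCA follows from Lemma~\ref{l-comp}. Conversely, let AMCA hold, and let $\chi$ be a monic scalar polynomial of degree $n$. Then $A+BQ\sim\chi I$ for some $Q$. All entries of $A+BQ$ are then divisible by $\chi$, so $A+BQ=\chi I$. Taking differences, we see that $B(\lambda)Q=\lambda^iI$ is solvable for each $i=\overline{0,n-1}$. Hence $\rank G=ns$.
\end{proof}

\subsection{Systems with a block Frobenius matrix}

\begin{corollary}\label{c-frob}
Consider rational systems in which $F$ is a block Frobenius matrix with $s\times s$-blocks and $H=[I_s,0,\ldots,0]$. They have the special form \eqref{special} with $p=1$. For $s=2$, deciding ASCA in this class is $\AER$-complete over $\R$ and $\Pi_2^p$-hard over $\CC$. For $s=3$, it is undecidable over $\QQ$.
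\end{corollary}

\begin{proof}
The systems constructed for Theorem~\ref{t-two}(c) and Theorem~\ref{t-three} have the form \eqref{obs} with blocks of size $2$ and $3$. Append zero columns to $G$ so that its width is a multiple of this size. In the coordinates $\col(H,HF,\ldots,HF^{d-1})x$, the matrix $F$ becomes block Frobenius and $H$ is unchanged.
\end{proof}

\begin{remark}
Corollary~\ref{c-frob} concerns ASCA. The systems used for AMCA with block size $s$ in Theorem~\ref{t-two} have the special form with respect to blocks of size $2s$. We do not determine the complexity of AMCA when \eqref{special} is imposed with the same block size $s$.
\end{remark}

\section{Examples}

\begin{example}
Let $s=1$, $k=2$, $r=3$. With unknown rows $v,z\in\K^2$, take
\[
W_1=\col(e_1,v),\qquad W_2=\col(e_2,v),\qquad W_3=\col(z,v).
\]
Lemma~\ref{l-nodes} gives a system with $36$ states, $32$ inputs and $2$ outputs. The three determinants are $v_2$, $-v_1$ and $z_1v_2-z_2v_1$. They take every triple of values except $(0,0,c)$ with $c\ne0$, and one can always choose $z\ne0$. By Lemma~\ref{l-two}, a monic $\chi$ of degree $36$ fails to be assignable exactly when $\chi(1)=\chi(2)=0\neq\chi(3)$.
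\end{example}

\begin{example}
The polynomials $f=\x^2+1$ and $f=(\y^2+1)\x-1$ are regular over both $\R$ and $\CC$. For every $s$, Section~\ref{s-proof} turns them into two rational systems with $k=2$. The first admits AMCA over $\CC$ but not over $\R$. The second admits AMCA over $\R$ but not over $\CC$. The rank of a rational matrix does not depend on the field. So, regardless of complexity assumptions, no rank criterion for AMCA with $k=2$ can serve for both fields.
\end{example}

\section{Conclusion}

The following has been proved about arbitrary assignability by static output feedback.

(1) With one block output, AMCA is equivalent to two rank conditions.

(2) With two block outputs and any fixed block size, deciding AMCA is $\AER$-complete over $\R$ and $\Pi_2^p$-hard over $\CC$.

(3) The same holds for arbitrary pole assignability with two scalar outputs, even for block Frobenius systems with $2\times2$-blocks.

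(4) With three scalar outputs, arbitrary pole assignability captures the $\forall\exists$-theory of every field of characteristic zero. It is undecidable over $\QQ$. Over $\R$, the set of unattainable polynomials can be any semialgebraic set, up to a product with an affine space.

Two questions are left open: the exact complexity with two outputs over $\CC$ and over $\QQ$, and the complexity of AMCA within the class \eqref{special} for $s\ge2$.

\end{document}
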